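# The Randomized Product Cut Algorithm Succeeds from Any Start on Well-Clustered Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Product Cut is minimized in practice by a sequence of linear programs whose constraints are dropped at random. We analyze this heuristic, completed by restarting any empty class at a random vertex. Suppose that the page-rank matrix is close to block form, with large clusters whose sizes differ by a factor of at most $\rho<2$. We prove that, with a suitable schedule, the algorithm recovers the clusters up to a small expected error from every initial partition. For a given error and a given $\rho$, the number of iterations and the required closeness depend on neither the number of vertices nor the number of clusters. The factor $2$ is sharp. When the clusters are also nearly disconnected and mix well, the output nearly minimizes the Product Cut over all partitions.

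## 1 Introduction

Let $\mathcal G=(V,W)$ be a connected weighted graph on $n$ vertices, with degree matrix $D$. Fix $0<\alpha<1$ and let $\Omega=(1-\alpha)(\mathrm{Id}-\alpha WD^{-1})^{-1}$ be its page-rank matrix. Bresson, Laurent, Szlam and von Brecht [3] define the Product Cut of a partition $\mathcal P=(A_1,\dots,A_R)$ by

$$\mathbf{Pcut}(\mathcal P)=\mathrm e^{-H(\mathcal P)}\prod_{r=1}^R\prod_{i\in A_r}\left(\frac{(\Omega\mathbf 1_V)_i}{(\Omega\mathbf 1_{A_r})_i}\right)^{1/n},\tag{1}$$

where $H(\mathcal P)$ is the entropy of the relative class sizes. They turn its minimization into an exact convex maximization, which they attack by sequential linear programming (SLP). Plain SLP stalls almost at once. It becomes very accurate in their experiments when each linear program retains only a random subset of its constraints. Neither [3] nor the earlier reseeding method [2] comes with a guarantee on the quality of the partition found.

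We give such a guarantee. Suppose the graph has $R$ clusters with size ratio at most $\rho<2$, and retain $\mu R$ constraints at each step, for an integer $\mu\ge2$. If the graph is $\mathrm e^{-5\mu}$-clustered in the sense of Section 2, then after $\lceil \mathrm e^{2\mu}\rceil$ steps from any initial partition,

$$\mathbb E\,[\,1-\text{purity}\,]\le K\mu^4\,\mathrm e^{-(2-\rho)\mu/32},\tag{2}$$

with $K$ an absolute constant. Neither $n$ nor $R$ appears. At $\rho=2$ no schedule of sample sizes gives a guarantee of this kind. Larger imbalances are tolerated when there are enough extra classes.

The mechanism is a gap between two exponents. If two classes share a cluster, one of them holds at most half of it. The sample misses that part exponentially more often than it misses an entire cluster. Redundant classes therefore disappear faster than correct ones, and their restarts break up the classes that cover several clusters.

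SLP is a relative of Lloyd's algorithm. Guarantees for Lloyd's algorithm and its mini-batch version with many clusters assume a good initialization [10, 13], and random starts can fail with high probability for both Lloyd's algorithm and EM [1, 8]. The two defects just described characterize the spurious minima of $k$-means on well-separated data [12], and the method of [7] detects and repairs them explicitly. Here nothing is detected and no two objective values are compared. The comparison of escape exponents is borrowed from simulated annealing [5]. Well-clustered graphs can also be handled by spectral and random-walk methods designed for them [4, 11]. To our knowledge, what is new is a guarantee for a subsampled Lloyd-type iteration from an arbitrary start, uniform in the number of clusters.

## 2 The Product Cut on Clustered Graphs

The entries $\omega_{ij}$ of $\Omega$ are positive, its columns sum to one, and $\omega_{jj}\ge1-\alpha$. For $f\in\mathbb R^n_+$ put

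$$e(f)=\big\langle f,\log\big(\Omega f/\langle f,\mathbf 1_V\rangle\big)\big\rangle,\qquad e(0)=0.$$

Then $-n\log\mathbf{Pcut}(\mathcal P)=\sum_r e(\mathbf 1_{A_r})-e(\mathbf 1_V)$. We allow partitions to have empty classes.

We use one result from [3], its Theorem 3: *on a connected graph, $e$ is convex and positively 1-homogeneous on $\mathbb R_+^n$.* In particular $e$ is subadditive, so refining a partition cannot increase its Product Cut. For a non-empty set $S$, the gradient $h_S=\nabla e(\mathbf 1_S)$ is

$$h_S=\log u_S+v_S-1,\qquad u_S=\frac{\Omega\mathbf 1_S}{|S|},\qquad v_S(i)=\sum_{j\in S}\frac{\omega_{ji}}{(\Omega\mathbf 1_S)_j}\ge0.\tag{3}$$

Convexity and homogeneity give

$$\langle h_S,g\rangle\le e(g)\quad\text{for all }g\in\mathbb R^n_+,\quad\text{with equality at }g=\mathbf 1_S.\tag{4}$$

Fix a ground-truth partition $\mathcal C=(C_1,\dots,C_Q)$ into $Q\ge2$ non-empty *clusters*. We reserve the word *class* for the $R$ sets handled by the algorithm. Let $\theta_a=|C_a|/n$, with extreme values $\theta_{\min}$ and $\theta_{\max}$. Let $C(i)$ be the cluster containing $i$, and write $i\sim j$ if $C(i)=C(j)$. The *impurity* of a partition is

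$$\zeta(\mathcal P)=1-\frac1n\sum_r\max_a|A_r\cap C_a|.$$

We call the graph **$\varepsilon$-clustered** if there are numbers $b_i\ge0$ and $\pi_i>0$ such that

$$\frac1n\sum_i\frac1{|C(i)|}\sum_jE_{ij}\le\varepsilon,\qquad E_{ij}:=\min\Big\{1,\Big|\frac{\omega_{ij}-b_i}{\pi_i}-\mathbf 1[i\sim j]\Big|\Big\},\tag{5}$$

$$1+b_i/\pi_i\le\varepsilon(1-\alpha)\theta_{\min}n\quad\text{for all }i.\tag{6}$$

Condition (5) says that a typical row of $\Omega$ mostly takes one value on its own cluster and a smaller value elsewhere. It is an average condition, and it does not require small conductance. Condition (6) says that the clusters are large.

We also use a stronger notion. Let $\bar\omega_i$ be row $i$ of $\Omega$ normalized to a probability vector, and put $\varepsilon_i=\|\bar\omega_i-\mathbf 1_{C(i)}/|C(i)|\|_1$. The graph is **$\varepsilon$-separated** if

$$\frac1n\sum_i\varepsilon_i\le\varepsilon\qquad\text{and}\qquad(1-\alpha)\theta_{\min}n\ge1/\varepsilon.$$

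Such a graph is $\varepsilon$-clustered, with $b_i=0$ and $\pi_i=(\Omega\mathbf 1_V)_i/|C(i)|$. Section 4 gives examples of both kinds.

### 2.1 Stability over All Partitions

The stability theorem of [3] compares two partitions of one model graph. On separated graphs we can compare all partitions. Let $\psi(x)=x\log(\mathrm eQ/x)$, which is increasing and concave on $[0,1]$.

**Theorem 1** *Let the graph be $\varepsilon$-separated, with $\varepsilon\le1$. Every partition $\mathcal P$ into $R$ classes, with impurity $\zeta$, satisfies*

$$\zeta-2\sqrt{\varepsilon R\theta_{\max}}\ \le\ \log\mathbf{Pcut}(\mathcal P)+H(\mathcal C)\ \le\ \psi(\zeta)+\psi(\varepsilon)+\varepsilon.\tag{7}$$

**Proof.** Write $\operatorname{avg}$ for the mean over vertices and $A(i)$ for the class of $i$. By (1), the middle term of (7) equals $-\operatorname{avg}\log t_i$, where

$$t_i=\bar\omega_i(A(i))\frac{|C(i)|}{|A(i)|}\le\frac{|A(i)\cap C(i)|}{|A(i)|}+\varepsilon_i\frac{|C(i)|}{|A(i)|}.$$

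The first fraction on the right has mean at most $1-\zeta$, and $|C(i)|/|A(i)|$ has mean at most $R\theta_{\max}$. By Cauchy–Schwarz,

$$\operatorname{avg}\sqrt{t_i}\le\sqrt{1-\zeta}+\sqrt{\varepsilon R\theta_{\max}}.$$

The lower bound follows from $\log t\le2\sqrt t-2$ and $\sqrt{1-\zeta}\le1-\zeta/2$.

For the upper bound, let $\mathcal P'$ be the common refinement of $\mathcal P$ and $\mathcal C$. Refining can only increase the double product in (1), so

$$\log\mathbf{Pcut}(\mathcal P)\le\log\mathbf{Pcut}(\mathcal P')+H(\mathcal P')-H(\mathcal P).$$

Subadditivity gives $\mathbf{Pcut}(\mathcal P')\le\mathbf{Pcut}(\mathcal C)$, and Fano's inequality gives $H(\mathcal P')-H(\mathcal P)\le\psi(\zeta)$. It remains to bound

$$\log\mathbf{Pcut}(\mathcal C)+H(\mathcal C)=-\operatorname{avg}\log\bar\omega_i(C(i)).$$

A vertex with $\varepsilon_i\le1$ contributes at most $-\log(1-\varepsilon_i/2)\le\varepsilon_i$. The other vertices form sets $F_a\subset C_a$ of total size at most $\varepsilon n$. Inequality (4) with $S=V$ and $g=\mathbf 1_{F_a}$ gives

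$$\sum_{i\in F_a}\log\bar\omega_i(C_a)\ge\sum_{i\in F_a}\log\bar\omega_i(F_a)\ge|F_a|\log\frac{|F_a|}{\mathrm en}.$$

By concavity, these vertices contribute at most $\psi(\varepsilon)$ to the mean. $\square$

## 3 The Algorithm

A step of the randomized SLP of [3] maximizes the linearized energy $\sum_r\langle h_{S_r},f_r\rangle$ over $f_r\in[0,1]^n$. The constraint $\sum_rf_r(i)=1$ is imposed only for $i$ in a random set $\mathcal I$. (The listing in [3] omits a normalization by $|S|$ in $v_S$. We use the gradient (3), as their linear program prescribes.)

By (4), $h_S(i)\le e(\mathbf 1_{\{i\}})=\log\omega_{ii}<0$. An unconstrained vertex therefore joins no class, and dropping constraints is the same as subsampling vertices. A class can then become empty, in which case the step in [3] is undefined. By (4), every $h_{\{j\}}$ is a subgradient of $e$ at $0$. We choose one at random.

---

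**Algorithm 1** Randomized SLP with restarts

**Input:** non-empty sets $S_1,\dots,S_R$ partitioning $V$, and sample sizes $s_1,\dots,s_T$.

**For** $k=1$ to $T$:

1. Define $\ell(i)=\arg\max_rh_{S_r}(i)$, with ties going to the smallest index.
2. Draw a uniform set $\mathcal I$ of $s_k$ vertices, and set $S_r=\{i\in\mathcal I:\ell(i)=r\}$.
3. Replace each empty $S_r$ by a single independent uniform vertex.

**Output:** the partition $\hat{\mathcal P}$ of $V$ given by $\ell$ for the final sets.

---

The output is the first iterate with all constraints enforced. By (4), further such iterations never increase the Product Cut.

Our balance condition is that, for some $0<\sigma<1$,

$$\sum_{a=1}^Qc_a\le R,\qquad c_a:=\Big\lfloor\frac{\theta_a}{(1-\sigma)\theta_{\min}}\Big\rfloor.\tag{8}$$

When $Q=R$, such a $\sigma$ exists exactly when $\theta_{\max}<2\theta_{\min}$.

**Theorem 2** *Assume (8). Let $s\ge2R$ and $\delta=(1-\theta_{\min})^s$. Suppose that the graph is $\varepsilon$-clustered with $\varepsilon\le\delta^3$, that $T\ge1/\delta$, and that the last $\lceil1/\delta\rceil$ sample sizes lie in $[s,(1+\sigma/4)s]$. Then for every initial partition,*

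$$\mathbb E\,\zeta(\hat{\mathcal P})\le K(s\theta_{\max})^4\,\delta^{\sigma/4},\tag{9}$$

*where $K$ is an absolute constant.*

To obtain (2), take $Q=R$, $\sigma=(2-\rho)/4$ and $s=\mu R$. Then $s\theta_{\max}\le2\mu$ and $\mathrm e^{-3\mu/2}\le\delta\le \mathrm e^{-\mu/2}$. The theorem also covers the linear schedule of [3], if its slope is at most $\delta/2$ and it is stopped after its last step of size $s$.

Combining Theorems 1 and 2 with Jensen's inequality gives a statement about the objective.

**Corollary 1** *In Theorem 2, let the graph be $\varepsilon$-separated, and let the bound $\bar\zeta$ in (9) be at most $1$. Let $\mathcal P$ be $\hat{\mathcal P}$ or any later fully constrained iterate. Then both $\mathbb E\log\big(\mathbf{Pcut}(\mathcal P)/\min\mathbf{Pcut}\big)$ and $\mathbb E\,\zeta(\mathcal P)$ are at most*

$$\psi(\bar\zeta)+\psi(\varepsilon)+\varepsilon+2\sqrt{\varepsilon R\theta_{\max}}.$$

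### 3.1 Proof of Theorem 2

Put $M=\lceil5s\theta_{\max}\rceil$. Since $c_a\ge\max\{1,\theta_a/(2\theta_{\min})\}$, condition (8) gives $Q\le R$ and $R\theta_{\min}\ge1/2$. Hence

$$5\le M\le6s\theta_{\max},\qquad2s\le MR,\qquad2R\theta_{\max}\le M.$$

We may assume $M^4\delta^{\sigma/4}\le1/100$, since otherwise (9) is trivial for large $K$. Then $\delta\le1/(100M^4)$ and $\sigma\ge4/\log(1/\delta)\ge4\delta$. By (6), $2s/n\le M\varepsilon\le\sigma/16$.

Let $T_0=\lceil1/\delta\rceil$. Number the states $(S_1,\dots,S_R)$ produced by the last $T_0$ iterations by $k=1,\dots,T_0$. *Step $k$* leads from state $k$ to state $k+1$, and $\mathcal F_k$ denotes the history through state $k$.

The elements of the sets $S_r$, counted with multiplicity, are *seeds*. A seed is *drawn* if it comes from line 2 of the algorithm and *fresh* if it comes from line 3. Let $N_a$ be the number of seeds in $C_a$, and let

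$$p_{ar}=|S_r\cap C_a|/|S_r|.$$

**Sampling estimates.** The seeds of a state are contained in $\mathcal I$ together with $R$ independent uniform vertices. There are at most $2s$ of them, and for $g\ge0$,

$$\mathbb E\sum_{\text{seeds }j}g(j)\le\frac{2s}n\sum_{j\in V}g(j).\tag{10}$$

Expectations of convex functions of a sample sum are no larger without replacement than with replacement [6, Theorem 4]. Thus $\mathbb E\,\mathrm e^{N_a}\le \mathrm e^{3.5s\theta_{\max}}$. Using $N\mathbf 1[N>M]\le M\mathrm e^{N-M}$, and $\mathrm e^{-1.5\theta}\le1-\theta$ for $0\le\theta\le1/2$, we get

$$\mathbb E\big[N_a\mathbf 1[N_a>M]\big]\le M\delta.\tag{11}$$

The sample misses a given cluster with probability at most $\delta$. A sample of size $s'\le(1+\sigma/4)s$ misses a given set of at most $(1-\sigma)\theta_{\min}n$ vertices with probability at least

$$\Big(1-\frac{(1-\sigma)\theta_{\min}n}{n-s'}\Big)^{s'}\ge\delta^{(1-\sigma)(1+\sigma/8)(1+\sigma/4)}\ge q:=\delta^{1-\sigma/2}.\tag{12}$$

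Here we used $n/(n-s')\le1+\sigma/8$, and $1-y\theta\ge(1-\theta)^y$ for $0\le y\le1$. The gap between $q$ and $\delta$ drives the proof.

**The labelling rule.** Call a vertex $i\in C_a$ *orderly* in a given state if

$$p_{a,\ell(i)}>\max_rp_{ar}-\delta^2.$$

**Lemma 1** *In each state, the expected fraction of vertices that are not orderly is at most $M\delta$.*

**Proof.** Put

$$z_i=\sum_{\text{seeds }j}E_{ij},\qquad y_i=\varepsilon\theta_{\min}n\sum_{\text{seeds }j}\omega_{ji}.$$

Suppose that $i\in C_a$ and $z_i+y_i<\delta^2$. Then the truncation in (5) is inactive at every seed, so

$$u_{S_r}(i)=b_i+\pi_i(p_{ar}+z_{ir}),\qquad\sum_r|z_{ir}|\le z_i.$$

Since $(\Omega\mathbf 1_S)_j\ge1-\alpha$ for $j\in S$, condition (6) gives $(1+b_i/\pi_i)\,v_{S_r}(i)\le y_i$.

Let $r=\ell(i)$, $r'\ne r$ and $v=v_{S_r}(i)$. Since $h_{S_r}(i)\ge h_{S_{r'}}(i)$,

$$u_{S_r}(i)\ge \mathrm e^{-v}u_{S_{r'}}(i)\ge b_i+\pi_ip_{ar'}-v(b_i+\pi_i)-\pi_i|z_{ir'}|.$$

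Hence $p_{ar}\ge p_{ar'}-z_i-y_i$, and $i$ is orderly.

By (10), (5) and $\sum_j\omega_{ji}=1$, we have $\mathbb E\operatorname{avg}(z_i+y_i)\le4s\theta_{\max}\varepsilon\le M\delta^3$. Markov's inequality finishes the proof. $\square$

**The potential.** A *link* is a pair $(a,r)$ with $p_{ar}>0$, and we then say that cluster $a$ *carries* class $r$. A class is *pure* if it has exactly one link. It is *small* if $|S_r|\le\delta^{-1}$, and *giant* if $|S_r|>\delta^{-2}$.

We would like to use the number of links as a potential. However, a cluster that carries only giant classes can acquire arbitrary new links. The following definitions let us pay for these in advance.

- A link $(a,r)$ of state $k$ is *tame* if $|S_r|\le2M/\delta$, or if $k\ge2$ and it was a tame link of state $k-1$. By induction, every class has at most $2M/\delta$ tame links.
- A cluster is *crowded* if $N_a>M$. Let $O_k$ be the number of seeds in crowded clusters.
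- A cluster is *tame* if it has a link, is not crowded, and all its links are tame. Otherwise it is *wild*.

Define

$$\Phi_k=\#\{\text{links of tame clusters}\}+3M\,\#\{\text{wild clusters}\}+O_k-R.$$

Every class has a link, so the total number of links is $R+X$ for some $X\ge0$. At most $2X$ links belong to impure classes. An uncrowded cluster has at most $M$ links, so

$$X+2M\,\#\{\text{wild clusters}\}\le\Phi_k\le4MR-R.\tag{13}$$

Call a cluster *exceptional* in step $k$ if any of the following holds:

1. It is crowded in state $k$ or in state $k+1$.
2. The new sample misses it.
3. The new sample contains one of its vertices that is not orderly in state $k$.
4. It is tame and carries a giant class in state $k$.

Put

$$B_k=\#\{\text{exceptional clusters}\}+\#\{\text{classes not small in state }k\}+O_k+O_{k+1}.$$

By (11), $\mathbb EO_k\le MR\delta$, which also controls the first case. The second case accounts for at most $R\delta$ clusters in expectation, and the third for at most $2sM\delta$ by Lemma 1. There are at most $2s\delta^2$ giant classes, each with at most $2M/\delta$ tame links, so the fourth accounts for at most $4Ms\delta$. At most $2s\delta$ classes are not small. Therefore

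$$\mathbb EB_k=O(M^2R\delta),\tag{14}$$

where implied constants in this proof are absolute.

A link $(a,r)$ of state $k$ is *lost* if no newly drawn vertex of $C_a$ receives the label $r$.

**Lemma 2** *Let cluster $a$ be non-exceptional in step $k$.*

*(a) If it is tame in state $k$, then it is tame in state $k+1$, and its only new links come from fresh seeds.*

*(b) If it carries a small class in state $k$, then it is tame in state $k+1$.*

*(c) If it carries a pure class in state $k$, then all its links to impure classes are lost.*

**Proof.** The cluster receives a drawn seed and is uncrowded in both states. Links of fresh seeds are always tame. Let $r$ be the label of a newly drawn vertex of $C_a$. This vertex is orderly.

In case (a), $\max_{r'}p_{ar'}\ge\delta^2$, so $p_{ar}>0$. Thus $(a,r)$ was already a tame link, and it remains one.

In case (b), $p_{ar}>\delta-\delta^2\ge\delta/2$. Since $|S_r\cap C_a|\le M$, we get $|S_r|\le2M/\delta$. Again $(a,r)$ was a tame link and remains one.

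In case (c), $p_{ar}>1-\delta^2$. An impure class has $p_{ar}\le M/(M+1)\le1-\delta^2$, so $r$ is pure. $\square$

We need four counts for step $k$:

- $L_k$ is the number of lost links in tame non-exceptional clusters.
- $I_k$ is the number of those links whose class is impure in state $k$.
- $U_k$ is the number of wild non-exceptional clusters that carry a small class in state $k$.
- $Z_k$ is the number of classes restarted in the step.

Set

$$\Delta_k=\Phi_k-\Phi_{k+1}+5MB_k.$$

**Lemma 3** *We have*

$$\Delta_k+Z_k\ge L_k+2MU_k+2MB_k,\tag{15}$$

$$\Delta_k\ge I_k/2+MU_k+MB_k.\tag{16}$$

**Proof.** By Lemma 2(a), tame non-exceptional clusters change the potential by at most $Z_k-L_k$ in total. By Lemma 2(b), the contribution of each cluster counted by $U_k$ falls from $3M$ to at most $M$. The contributions of the other wild non-exceptional clusters do not rise. Exceptional clusters contribute at most $3MB_k$ to $\Phi_{k+1}$. This proves (15).

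Now consider the restarted classes. If all links of such a class lie in tame non-exceptional clusters, then all are counted by $L_k$. At most $L_k-I_k$ of these classes are pure, and at most $I_k/2$ are impure. Any other restarted class is not small, or is carried by an exceptional cluster, or is carried by a cluster counted by $U_k$. Hence

$$Z_k\le L_k-I_k/2+MB_k+MU_k.$$

Together with (15), this gives (16). $\square$

So the potential is monotone up to the error (14). The next lemma shows that it falls at a rate quadratic in its size.

**Lemma 4** *For $k\le T_0-2$,*

$$\mathbb E[\Delta_k+\Delta_{k+1}]\ge\frac{q}{96M^3R}\,\mathbb E\,\Phi_k^2.$$

**Proof.** We first show that a large potential forces either progress or restarts. In state $k$, let $Y$ count the tame clusters $a$ with more than $c_a$ links. Let $U^*$ count the wild clusters that carry a small class, and let $B^*$ be $O_k$ plus the number of classes that are not small. These quantities are $\mathcal F_k$-measurable, and

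$$U^*\le U_k+B_k,\qquad B^*\le B_k.$$

Tame clusters have at most $\sum_{a\text{ tame}}c_a+MY$ links in total. Counting classes gives

$$R\le\sum_{a\text{ tame}}c_a+MY+MU^*+B^*.$$

By (8) and $c_a\ge1$, the number of wild clusters is thus at most $M(Y+U^*)+B^*$. Using (8) once more,

$$\Phi_k\le MY+3M\,\#\{\text{wild clusters}\}+B^*\le4M^2(Y+U^*+B^*).$$

In each cluster counted by $Y$, some carried class is assigned by $\ell$ to at most

$$\frac{|C_a|}{c_a+1}\le(1-\sigma)\theta_{\min}n$$

of its vertices. By (12), that link is lost with probability at least $q$. It is then counted by $L_k$ unless the cluster is exceptional. So $\mathbb E[L_k+B_k\mid\mathcal F_k]\ge qY$. By (15), $\Delta_k+Z_k\ge L_k+B_k+U^*+B^*$, and therefore

$$\mathbb E[\Delta_k+Z_k\mid\mathcal F_k]\ge\frac{q\,\Phi_k}{4M^2}.\tag{17}$$

Next we show that restarts make progress one step later. Call a cluster a *target* if, in state $k+1$, one of its drawn seeds belongs to an impure class or gives a link that is not tame. The set of targets and the number $Z_k$ are both determined before the fresh seeds are placed. Let $J$ be the number of targets.

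A cluster that is neither a target nor exceptional is tame in state $k+1$ and carries only pure classes. Such clusters have at most $R$ links in total. Hence $\Phi_{k+1}\le3M(J+B_k)$, and so

$$3MJ\ge\Phi_k-\Delta_k.\tag{18}$$

Let $G$ be the number of targets that receive a fresh seed. Each target does so with conditional probability at least

$$1-(1-\theta_{\min})^{Z_k}\ge1-\mathrm e^{-Z_k/(2R)}\ge\frac{Z_k}{4R}.$$

Thus $\mathbb EG\ge\mathbb E[JZ_k]/(4R)$.

A target with a fresh seed carries a pure small class in state $k+1$. If it is exceptional in step $k+1$, it is counted by $B_{k+1}$. Otherwise, if it is wild, it is counted by $U_{k+1}$. In the remaining case it is tame, so it carries an impure class, and by Lemma 2(c) it contributes to $I_{k+1}$. By (16),

$$G\le B_{k+1}+U_{k+1}+I_{k+1}\le2\Delta_{k+1}.$$

Combining these bounds with (18) gives

$$\begin{aligned}24MR\;\mathbb E\Delta_{k+1}&\ge\mathbb E\big[Z_k(\Phi_k-\Delta_k)\big]\\&=\mathbb E\big[\Phi_k(Z_k+\Delta_k)\big]-\mathbb E\big[\Delta_k(\Phi_k+Z_k)\big]\\&\ge\frac q{4M^2}\,\mathbb E\Phi_k^2-4MR\;\mathbb E\Delta_k.\end{aligned}$$

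The last line uses (17), (13) and $\Delta_k\ge0$. The lemma follows. $\square$

**Conclusion of the proof.** Let $x_k=\mathbb E\Phi_k/R\in[0,4M]$. Lemma 4, Jensen's inequality and (14) give

$$x_{k+2}\le x_k-\gamma x_k^2+\nu,\qquad\gamma=\frac q{96M^3},\qquad\nu=O(M^3\delta).$$

Let $x^*=\sqrt{\nu/\gamma}=O(M^3\delta^{\sigma/4})$ and $w_k=(x_k-x^*)_+$. If $x^*\ge4M$, then every $w_k$ vanishes. Otherwise we use that $x-\gamma x^2$ increases on $[0,4M]$, and that $x_k^2\ge w_k^2+(x^*)^2$ when $w_k>0$. In both cases

$$w_{k+2}\le w_k-\gamma w_k^2.$$

So $1/w_k$ grows by at least $\gamma$ every two steps, until $w_k$ vanishes. There are at least $1/(4\delta)$ such double steps ending at $T_0$. Hence

$$x_{T_0}\le x^*+4\delta/\gamma=O(M^3\delta^{\sigma/4}).$$

By (13), all but at most $2\Phi_{T_0}$ clusters of the final state are tame and carry a pure class. As in the proof of Lemma 2(c), an orderly vertex of such a cluster is assigned to a class whose seeds all lie in that cluster. Matching each pure class with its cluster and applying Lemma 1, we obtain

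$$\mathbb E\,\zeta(\hat{\mathcal P})\le2R\theta_{\max}\,x_{T_0}+M\delta=O(M^4\delta^{\sigma/4}).\qquad\square$$

## 4 Examples

We verify the hypotheses on two families of graphs, and then show that the balance condition is sharp when $Q=R$. Throughout, $P=WD^{-1}$, so that $\Omega=(1-\alpha)\sum_{t\ge0}\alpha^tP^t$.

The first family consists of arbitrary perturbations of well-mixing clusters. The perturbation may, for instance, create small satellite clusters of the kind that mislead the Normalized Cut in [3].

**Proposition 1** *Let $\mathcal G^0$ be a disjoint union of connected graphs on $C_1,\dots,C_Q$, with degrees in $[1,\kappa]$. Suppose that from every vertex, and at all times $t\ge\tau$, its random walk is within $\eta$ in $\ell^1$ of the stationary law of its component. Let $\mathcal G$ be any connected graph on the same vertices with $\sum_{i,j}|w_{ij}-w_{ij}^0|\le\varphi n$. Then $\mathcal G$ is $\varepsilon$-separated with*

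$$\varepsilon=2\kappa\Big(\eta+2(1-\alpha)\tau+\frac{2\varphi}{1-\alpha}\Big)+\frac1{(1-\alpha)\theta_{\min}n}.$$

**Proof.** For non-zero $x,y\ge0$, the normalized vectors differ in $\ell^1$ by at most $2\|x-y\|_1/\|y\|_1$. So column $j$ of $P-P^0$ has norm at most $2\sum_i|w_{ij}-w^0_{ij}|/d_j^0$, where $d^0$ is the degree vector of $\mathcal G^0$. Moreover,

$$\Omega-\Omega^0=\tfrac\alpha{1-\alpha}\,\Omega(P-P^0)\Omega^0,\qquad\Omega^0\mathbf 1_V\le\Omega^0d^0=d^0.$$

Hence the entries of $\Omega-\Omega^0$ have absolute sum at most $2\varphi n/(1-\alpha)$.

Each column of $\Omega^0$ is within $\eta+2(1-\alpha)\tau$ of the stationary law of its component. In the matrix whose columns are these stationary laws, row $i$ is a multiple of $\mathbf 1_{C(i)}$ with sum at least $1/\kappa$. Normalizing the rows gives the claim. $\square$

In the second family most edges may run between clusters, and any fixed $\alpha$ is allowed. It also shows that the subsampling cannot be omitted. A similar freezing of Lloyd's algorithm in high dimension is proved in [9].

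**Proposition 2** *Fix $\alpha$, $R\ge2$ and $0<\beta<1$. Take $R$ equal clusters, and join pairs independently with probability $p$ within clusters and $\beta p$ across them. Assume $p\to0$ and $np^2/\log n\to\infty$. With probability tending to one:*

*(a) the graph is $o(1)$-clustered;*

*(b) an independent uniformly random partition, whose purity is $1/R+o(1)$, is a fixed point of the fully constrained SLP.*

**Proof.** By Chernoff bounds, uniformly, the number of neighbors of each vertex in each cluster and the number of common neighbors of each pair are $1+o(1)$ times their means. In particular the graph is connected. Let $\lambda=(1-\beta)/(1+(R-1)\beta)$. We claim that

$$n(P^t)_{ij}=1-\lambda^t+R\lambda^t\,\mathbf 1[i\sim j]+o(1)$$

for $t=2$ and $i\ne j$, and for each fixed $t\ge3$ and all $i,j$.

The case $t=2$ is the count of common neighbors. The other cases follow by multiplying on the right by $P$, because the diagonal of $P^2$ adds only $O((np)^{-2})=o(1/n)$ to an entry of $P^3$. Entries of later powers are averages of entries of $P^3$, so they are $O(1/n)$ uniformly in $t$.

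Summing the series, distinct non-adjacent vertices satisfy $n\omega_{ij}=b+\pi\mathbf 1[i\sim j]+o(1)$ for constants $b,\pi>0$. The remaining pairs are an $o(1)$ fraction of all pairs. This gives (5) and (6), and proves (a).

For a random partition, every vertex has a fraction $1/R+o(1)$ of its neighbors in each class. All degrees agree up to a factor $1+o(1)$. Hence both $\Omega\mathbf 1_{A_r}$ and $\Omega^{T}\mathbf 1_{A_r}$ equal

$$(1-\alpha)\mathbf 1_{A_r}+\alpha/R+o(1)$$

uniformly. By (3), both $u_{A_r}(i)$ and $v_{A_r}(i)$ are strictly largest for the class that already contains $i$. This proves (b). $\square$

Finally, the ratio $2$ cannot be reached, however well separated the clusters are.

**Theorem 3** *Let $Q=R=3$, with relative cluster sizes $\frac12,\frac14,\frac14$. For every $\varepsilon>0$ there are an $\alpha$, a sequence of $\varepsilon$-separated graphs with $n\to\infty$, and initial partitions, such that for every fixed schedule $s_1,\dots,s_T\ge1$,*

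$$\liminf_{n\to\infty}\ \mathbb P\big(\zeta(\hat{\mathcal P})\ge1/5\big)\ge1/512.$$

**Proof.** Split $V$ into four equal blocks $A,A',B,B'$, and let the clusters be $A\cup A'$, $B$ and $B'$. Let $\Pi_0,\dots,\Pi_3$ be the averaging matrices of the nested partitions

$$\{V\},\qquad\{A\cup A',B\cup B'\},\qquad\{A\cup A',B,B'\},\qquad\{A,A',B,B'\}.$$

Take $W=(1-3\eta)\Pi_2+\eta(\Pi_0+\Pi_1+\Pi_3)$. Then $D=\mathrm{Id}$, and

$$\Omega=(1-\alpha)\mathrm{Id}+\sum_lg_l\Pi_l,$$

where every $g_l>0$ and $g_2\to\alpha$ as $\eta\to0$. So the graph is $\varepsilon$-separated for $\alpha$ near $1$, $\eta$ small and $n$ large.

Start from $\mathcal P^\star=(A,A',B\cup B')$. Each $u_{S_r}$ is constant and maximal on its own class, and $\Omega$ is symmetric, so $v_{S_r}=u_{S_r}/\max u_{S_r}$. Each vertex has its largest values of both $u$ and $v$ for its own class. The first labelling is therefore $\mathcal P^\star$.

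For a fixed schedule, up to $o(1)$ in total variation, each random choice picks a uniform block and then a previously unused vertex in it. All non-seed vertices of a block receive the same label, so we regard a labelling as a partition of the four blocks. At these vertices $v_{S_r}=O(1/n)$, while $nu_{S_r}$ ranges over a finite set independent of $n$. For large $n$, a strict inequality between values of $u$ therefore decides the label. The form of $\Omega$ gives three rules, the first two of which also hold with $A$ and $A'$ exchanged:

- On $A$, a class contained in $A$ beats every class not contained in $A$.
- On $A'$, a class contained in $A\cup A'$ and meeting $A'$ beats every class that misses $A'$.
- If only one class meets $B\cup B'$, it wins both $B$ and $B'$.

Call a labelling *merged* if $B$ and $B'$ have the same label. Consider a step with sample size $s$, and put $\delta=(3/4)^s$. We need three transition estimates.

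*(i) The labelling $\mathcal P^\star$ persists with probability at least $1-3\delta$.* It persists whenever the sample meets $A$, $A'$ and $B\cup B'$.

*(ii) Any labelling becomes merged with probability at least $\delta/4$.* With at least this probability, the sample misses $B'$ and the fresh seeds, of which there are at most two, land in $A\cup A'$. If $B$ has seeds, the third rule applies. If it has none, $B$ and $B'$ have identical scores by symmetry.

*(iii) Any merged labelling other than $\mathcal P^\star$ becomes $\mathcal P^\star$ with probability at least $1/32$.* Suppose the labelling is $(A\cup A',B\cup B')$ and $s\ge2$. It suffices that the first draw lies in $B\cup B'$, the second in $A'$, and the fresh seed in $A$. In every other case, require the first draw to lie in $B\cup B'$. Each of the two other classes is then empty or contained in a single block, $A$ or $A'$. With probability at least $1/16$, the restarts leave one of them in $A$ and the other in $A'$.

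Give $\mathcal P^\star$ the value $1$, other merged labellings the value $1/32$, and the rest the value $0$. Let $m$ and $m'$ be the expected values before and after the step. Before the step, $\mathcal P^\star$ has probability at most $m$, and merged labellings have total probability at most $32m$. The three estimates give

$$m'\ge m-3\delta m+\frac\delta{128}(1-32m)\ge(1-4\delta)m+\frac\delta{128}.$$

If $\delta\le1/4$, this preserves the inequality $m\ge1/512$. If $\delta>1/4$, then (ii) alone gives $m'\ge1/512$. Initially $m=1$, so the output is merged with probability at least $1/512-o(1)$. A merged output has impurity at least $1/4-o(1)$. $\square$

These results do not cover the exact setting of the experiments in [3]. Condition (5) needs page-rank to spread across each cluster. For bounded-degree expanders, Proposition 1 ensures this only when $1-\alpha$ and $\varphi$ are at most small multiples of $1/\log n$. We also stop increasing the sample size early, and our constants are far from practical. Nearest-neighbor graphs with fixed $\alpha$, and the full linear schedule, remain open.
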